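\documentclass{amsart}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\def\epsilon{\varepsilon}
\def\phi{\varphi}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{problem}{\bf Problem}
\newtheorem{assumption}{\bf Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Zhukovsky Stability and Pseudomonotone Systems]{Zhukovsky Stability and Pseudomonotone Dynamical Systems: Almost Periodicity up to a Change of Time}
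\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{37B05, 37B25, 34G25, 47H05, 47J35}


\begin{abstract}
A semiflow is Zhukovsky stable if trajectories that start close remain close after a reparametrization of time, which may depend on the pair. We prove that, on the compact closure of a forward orbit in a metric space, this holds if and only if one continuous change of time makes the semiflow equicontinuous. The limit set is then a compact connected abelian group carrying a time-changed translation flow. No smoothness, finite dimensionality or local connectedness is assumed. We apply this theorem to autonomous inclusions $\dot x+Bx+F(x)\ni0$ in a Hilbert space, where $B$ is maximal monotone, $F$ is continuous, and $B+F$ is pseudomonotone in the sense of Karamardian. Every global solution with relatively compact range is asymptotically almost periodic after a change of time. Up to topological conjugacy, the limit dynamics of such solutions are exactly those of positive scalar weights of bounded skew-adjoint operators. The result covers autonomous semilinear equations coupled with a strongly pseudomonotone variational inequality, provided the coupled operator is pseudomonotone. We also show that, on a finite-dimensional Riemannian manifold, the non-strict form of Borg's transverse contraction condition forces the limit set of a relatively compact trajectory that stays away from equilibria to be a torus.
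\end{abstract}

\keywords{Zhukovsky stability; Almost periodic motion; Time change; Pseudomonotone operator; Nonsmooth dynamical system; Variational inequality}

\maketitle

\section{Introduction}\label{sec:introduction}

Evolution equations coupled with variational inequalities describe contact, saturation and constrained adjustment processes \cite{PS08,BT20}. When the governing operator is maximal monotone, the solutions form a contraction semigroup \cite{Brezis}, and every relatively compact trajectory approaches an almost periodic one by the theorem of Dafermos and Slemrod \cite{DS73}. Much of the static theory has been extended to operators that are pseudomonotone in the sense of Karamardian \cite{Kar76,KVK16}. The dynamical results for this class mostly concern convergence to an equilibrium, for flows designed for that purpose; see, for example, \cite{BCV20,ZL25}.

Zeng, Chen and Phat \cite{ZCP26} recently studied a semilinear equation in a Hilbert space coupled with a strongly pseudomonotone variational inequality. Under Lipschitz assumptions they prove well-posedness, and they obtain incremental exponential stability when the decay of the semigroup dominates the nonlinearity. Their nonmonotone examples are positive scalar weights of monotone operators. For a vector field, such a weight changes the clock and nothing else. This suggests a question. Can pseudomonotone dynamics display any recurrent behavior beyond that of the weighted construction? We show that, for relatively compact trajectories and up to topological conjugacy, it cannot, in a Hilbert space of any dimension.

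The reason is a theorem about general semiflows. Pseudomonotonicity does not keep two solutions close at equal times, but it does so after one of them has been reparametrized. This is stability in the sense of Zhukovsky \cite{Leonov}. For Lyapunov stability, a classical theorem of Markov says that a stable recurrent motion is almost periodic \cite{Markov}; see also \cite{DeysachSell}. We prove the counterpart of Markov's theorem for Zhukovsky stability.

Several special cases are known. Asymptotic Zhukovsky stability leads to periodic orbits \cite{Borg,HO62,Ding}. Carri\`ere \cite{Carriere}, building on work with Caron \cite{CC80}, proved that the orbit closures of a smooth Riemannian flow on a compact manifold are tori with linear flows, up to parametrization. When the local cross-sections are totally disconnected, equicontinuous holonomy leads to solenoids \cite{CH13}. A structure theory for equicontinuous foliated spaces, under a quasi-analyticity hypothesis, is developed in \cite{AM16}. We know of no earlier result that treats an arbitrary compact metric space.

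There are two obstacles.
\begin{enumerate}
\item[(i)] \textit{One clock for all pairs.} The hypothesis gives a different reparametrization for each pair of trajectories. Each is determined only up to a small error, and the errors accumulate under composition.
\item[(ii)] \textit{Absence of local structure.} The limit set may be infinite-dimensional and need not be locally connected, so the Lie-theoretic tools used for smooth Riemannian flows are unavailable.
\end{enumerate}

We overcome both by working on the time axis of a single orbit. The reparametrizations that match the orbit with itself cannot cross, and so they are ordered. Ordering almost closed orbit segments is an idea from \cite{CC80,Carriere}, which goes back to Thurston. We combine the order with the doubling argument of Hyers \cite{Hyers}, in the spirit of H\"older's theorem on ordered groups, to assign an almost additive length to each reparametrization. A character of a compact group turns these lengths into integers. The integers give a circle-valued function, and Schwartzman's averaging \cite{Schwartzman} turns that function into the clock. Our results are the following.
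\begin{itemize}
\item A semiflow on a compact metric space with a dense forward orbit is Zhukovsky stable if and only if a continuous time change of it is equicontinuous (Theorem~\ref{thm:main}). For minimal semiflows, stability at one point suffices (Corollary~\ref{cor:dichotomy}).
\item Every relatively compact global solution of an autonomous pseudomonotone inclusion in a Hilbert space, as in Assumption~\ref{ass:operator}, is asymptotically almost periodic after a change of time (Theorem~\ref{thm:hilbert}). The possible limit dynamics are classified up to conjugacy (Theorem~\ref{thm:classification}).
\item The same asymptotic conclusion holds for relatively compact solutions of the autonomous coupled system of \cite{ZCP26} with continuous data, under the additional hypothesis that the coupled operator is pseudomonotone (Corollary~\ref{cor:coupled}).
\item In finite dimensions and away from equilibria, the non-strict form of Borg's condition forces the limit set of a relatively compact trajectory to be a torus (Theorem~\ref{thm:borg}).
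\end{itemize}

Section~\ref{sec:preliminaries} collects background material. Section~\ref{sec:matchings} studies the matchings of a recurrent orbit, and Section~\ref{sec:clock} constructs the clock. Section~\ref{sec:pseudomonotone} treats pseudomonotone systems, Section~\ref{sec:borg} treats Borg's condition, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Topological Dynamics}
Let $(\Omega,d)$ be a compact metric space. A \emph{semiflow} is a continuous map $(t,z)\mapsto S_tz$ from $[0,\infty)\times\Omega$ to $\Omega$ with $S_0=\id$ and $S_{t+s}=S_tS_s$. It is \emph{minimal} if every forward orbit is dense, and \emph{equicontinuous} if the family $\{S_t\}_{t\ge0}$ is equicontinuous. We write $\omega(z)$ for the limit set of $z$. A \emph{reparametrization} is an increasing homeomorphism of $[0,\infty)$.

\begin{definition}[\bf Zhukovsky stability]\rm
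Two points $z,z'$ are \emph{$\delta$-matched} if there is a reparametrization $\sigma$ with $d(S_tz,S_{\sigma(t)}z')\le\delta$ for all $t\ge0$. The semiflow is \emph{Zhukovsky stable} if for every $\delta>0$ there is $\rho(\delta)>0$ such that any two points at distance less than $\rho(\delta)$ are $\delta$-matched.
\end{definition}

A continuous function $a:\Omega\to(0,\infty)$ defines a new semiflow $S^a$, called a \emph{time change} of $S$, by
\begin{equation*}
S^a_{\tau(z,t)}z:=S_tz,\qquad \tau(z,t):=\int_0^ta(S_sz)\,\ud s.
\end{equation*}
Zhukovsky stability is preserved by time changes, by topological conjugacies, and by restriction to closed forward invariant sets. The next lemma is classical; compare \cite{Markov,DS73}.

\begin{lemma}[\bf equicontinuous semiflows]\label{lem:equicontinuous}
Let $S$ be equicontinuous, let $x_0\in\Omega$, and put $M:=\omega(x_0)$. Then $M$ has the structure of a compact connected abelian group such that $S_tz=z+\gamma(t)$ on $M$, where $\gamma:\R\to M$ is a one-parameter subgroup whose positive half is dense. Moreover, $d(S_tx_0,z_0+\gamma(t))\to0$ for some $z_0\in M$.
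\end{lemma}
\begin{proof}
Each $S_t$ is nonexpansive for the equivalent metric $d'(z,z'):=\sup_td(S_tz,S_tz')$. It maps the compact set $M$ onto itself, so it is an isometry of $(M,d')$. Choose $t_k\to\infty$ with $S_{t_k}x_0\to z_\infty$, and $z_k\in M$ with $S_{t_k}z_k=z_\infty$. We may assume $z_k\to z_0$. For $t\ge t_k$ we have $d'(S_tx_0,S_tz_0)\le d'(S_{t_k}x_0,z_\infty)+d'(z_k,z_0)$. Hence $d'(S_tx_0,S_tz_0)\to0$, and the forward orbit of $z_0$ is dense in $M$. The closure of $\{S_t|_M\}_{t\ge0}$ in the compact isometry group of $M$ is a connected abelian subgroup. It acts faithfully and transitively, hence freely, and can be identified with $M$.
\end{proof}

Suppose now that $S$ has no fixed point. Then the periods of periodic points are bounded away from zero, since a limit of periodic points whose periods tend to zero is fixed. After a linear rescaling of time we may assume that
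\begin{equation}\label{eq:mu}
\mu(\eta):=\min\{d(S_hz,z):z\in\Omega,\ \eta\le h\le2\}>0\quad\text{for all }\eta\in(0,1].
\end{equation}
In particular, for $u,v\ge0$ and $z\in\Omega$,
\begin{equation}\label{eq:forbidden}
d(S_uz,S_vz)<\mu(\eta)\quad\Longrightarrow\quad|u-v|\notin[\eta,2].
\end{equation}

A \emph{monotone path} is a pair of nondecreasing functions $s(r),t(r)\ge0$ with $s(r)+t(r)=r$ for $r\ge0$. Both functions are $1$-Lipschitz.

\begin{lemma}[\bf a criterion for Zhukovsky stability]\label{lem:criterion}
Suppose that $S$ has no fixed point, and that any two sufficiently close points $z,z'$ admit a monotone path along which $d(S_sz,S_tz')\le d(z,z')$. Then, for sufficiently close points, both components of the path are unbounded, and $S$ is Zhukovsky stable.
\end{lemma}
\begin{proof}
Let $0<4\eta<\mu(1)$ and $d(z,z')\le\eta$. If one component were bounded, a tail of the other orbit would lie in a ball of radius $2\eta$, contrary to \eqref{eq:mu}. Adding $\epsilon r/(1+r)$ to both components gives the graph of a reparametrization. By uniform continuity of $S$ on $[0,1]\times\Omega$, the distances along the path change arbitrarily little when $\epsilon$ is small.
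\end{proof}

\subsection{Monotone Operators and Variational Inequalities}
Let $H$ be a real Hilbert space. An operator $\cA:H\rightrightarrows H$ is \emph{pseudomonotone} if, for all $\xi\in\cA x$ and $\eta\in\cA y$,
\begin{equation*}
\inner{\xi}{y-x}\ge0\quad\Longrightarrow\quad\inner{\eta}{y-x}\ge0.
\end{equation*}
It is \emph{strongly pseudomonotone} with modulus $m>0$ if the conclusion can be replaced by $\inner{\eta}{y-x}\ge m\norm{y-x}^2$. We use the following two known results.

\begin{lemma}[{\bf weak solutions, \cite[Chapter III]{Brezis}}]\label{lem:brezis}
Let $B$ be maximal monotone, $v_0\in\overline{D(B)}$ and $f\in L^1(0,L;H)$. The inclusion $\dot v+Bv\ni f$, $v(0)=v_0$, has a unique weak solution. It is a uniform limit of Lipschitz strong solutions whose right-hand sides converge to $f$ in $L^1$. If $\tilde v$ is a weak solution with right-hand side $\tilde f$, if $w\in Bz$, and if $s\le t$, then
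\begin{align}
\norm{v(t)-\tilde v(t)}&\le\norm{v(s)-\tilde v(s)}+\int_s^t\|f-\tilde f\|\,\ud r,\label{eq:brezis1}\\
\tfrac12\norm{v(t)-z}^2&\le\tfrac12\norm{v(s)-z}^2+\int_s^t\inner{f-w}{v-z}\,\ud r.\label{eq:brezis2}
\end{align}
\end{lemma}

\begin{lemma}[{\bf strongly pseudomonotone inequalities, \cite[Theorem 2.1]{KVK16} and \cite[Section 2]{ZCP26}}]\label{lem:vi}
Let $K\subset H$ be nonempty, closed and convex. If $F_1$ is continuous and strongly pseudomonotone on $K$ with modulus $m$, there is a unique $y_1\in K$ with $\inner{F_1(y_1)}{v-y_1}\ge0$ for all $v\in K$. If $y_2$ solves the same problem for another map $F_2$, then $m\norm{y_1-y_2}\le\norm{F_1(y_2)-F_2(y_2)}$.
\end{lemma}

\section{Matchings of a Recurrent Orbit}\label{sec:matchings}

The following assumption is in force until Theorem~\ref{thm:main}.

\begin{assumption}[\bf standing assumption]\label{ass:standing}\rm
The semiflow $S$ is Zhukovsky stable, has no fixed point and satisfies \eqref{eq:mu}. The forward orbit of $x_0$ is dense in $\Omega$.
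\end{assumption}

Put $M:=\omega(x_0)$, fix $y_0\in M$, and write $y(t):=S_ty_0$. A \emph{$\delta$-matching} is an increasing homeomorphism $\phi:[s,\infty)\to[t,\infty)$, with $s,t\ge0$, such that
\begin{equation*}
d\bigl(y(\phi(r)),y(r)\bigr)\le\delta\quad\text{for all }r\ge s.
\end{equation*}
Products and powers of matchings denote compositions. The inverse of a $\delta$-matching is a $\delta$-matching. The product of a $\delta$-matching and a $\delta'$-matching is a $(\delta+\delta')$-matching on the half-line where it is defined. Zhukovsky stability gives a $\delta$-matching from $[s,\infty)$ onto $[t,\infty)$ whenever $d(y(s),y(t))<\rho(\delta)$. We denote by $\Gamma(\delta)$ the set of $\delta$-matchings with domain $[0,\infty)$. The letter $C$ denotes constants that depend only on $S$ and on the fixed choices made below.

\begin{lemma}[\bf abundance of matchings]\label{lem:abundance}
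The semiflow is minimal on $M$. For every $\delta>0$ there is $R_\delta\ge1$ such that, for all $s,t\ge0$, some $\delta$-matching $\phi$ with domain $[s,\infty)$ satisfies $\phi(s)\in[t,t+R_\delta]$.
\end{lemma}
\begin{proof}
Let $z\in M$ and $\delta>0$. Some point $S_tx_0$ is $\delta$-matched with $z$, so $M$ lies within distance $\delta$ of the forward orbit of $z$. Thus this orbit is dense in $M$. By compactness, there is $R_\delta$ such that every orbit segment of duration $R_\delta$ in $M$ passes at distance less than $\rho(\delta)$ from every point of $M$. Apply this to the segment $y([t,t+R_\delta])$ and the point $y(s)$.
\end{proof}

\begin{lemma}[\bf small distortion]\label{lem:distortion}
For every $\epsilon\in(0,1]$ there is $\delta>0$ such that every $\delta$-matching satisfies
\begin{equation}\label{eq:distortion}
|\phi(r+h)-\phi(r)-h|\le\epsilon(1+h)\quad\text{for all $r$ in its domain and all }h\ge0.
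\end{equation}
\end{lemma}
\begin{proof}
Choose $\delta$ so that $\delta+d(S_hz,S_hz')<\mu(\epsilon)$ whenever $d(z,z')\le\delta$ and $0\le h\le1$. For such $h$, comparison with $y(r+h)$ gives $d(y(\phi(r+h)),y(\phi(r)+h))<\mu(\epsilon)$. The two times agree at $h=0$. By \eqref{eq:forbidden} and continuity they differ by less than $\epsilon$ for all $h\le1$. For general $h$, add the estimates over at most $1+h$ steps.
\end{proof}

Fix $\delta_*>0$ such that $2\delta_*<\mu(1)$ and \eqref{eq:distortion} holds with $\epsilon=1/4$ for all $\delta_*$-matchings. We call these matchings \emph{admissible}. They satisfy
\begin{equation}\label{eq:quasi}
h/2-1\le\phi(r+h)-\phi(r)\le2h+1.
\end{equation}
Admissible matchings cannot cross. Indeed, by \eqref{eq:forbidden} and continuity, exactly one of
\begin{equation}\label{eq:trichotomy}
|\phi-\psi|<1,\qquad\phi<\psi-2,\qquad\phi>\psi+2
\end{equation}
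holds on the whole common domain of $\phi$ and $\psi$. We write $\phi\sim\psi$ in the first case, and $\phi\preceq\psi$ in the first or second. Thus $\phi\preceq\psi$ as soon as $\phi\le\psi+2$ at one point, and then $\phi<\psi+1$ everywhere. It follows that $\preceq$ is a total preorder. Moreover,
\begin{equation}\label{eq:invariance}
\phi\preceq\psi\quad\Longrightarrow\quad\alpha\phi\beta\preceq\alpha\psi\beta
\end{equation}
whenever all factors and both products belong to $\Gamma(\delta_*)$, since \eqref{eq:distortion} gives $\alpha\phi\beta<\alpha\psi\beta+3/2$.

Stability is assumed only in forward time, so new matchings might keep appearing between two given ones and push them apart. The next result excludes this.

\begin{proposition}[\bf bounded gaps]\label{prop:gaps}
Let $\chi$ be a $(\delta_*/3)$-matching, and put $g(r):=|\chi(r)-r|$. Then $g(r')\le C(1+g(r))$ for all $r,r'$ in the domain of $\chi$.
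\end{proposition}
\begin{proof}
This is clear if $\chi\sim\id$. Replacing $\chi$ by its inverse if necessary, we may assume $\chi>\id+2$. Put $\delta:=\delta_*/3$ and $R:=R_\delta$. We divide the proof into three claims.

\medskip\noindent{\bf Claim 1.} {\em If $r\le r'$, then $g(r)\le C(1+g(r'))$.}

\medskip
Let $k:=\lfloor g(r)/(R+1)\rfloor$; we may assume $k\ge1$. For $0\le j<k$ choose a $\delta$-matching $\psi_j$ on $[r,\infty)$ with $\psi_j(r)-r\in[j(R+1),j(R+1)+R]$, and put $\psi_k:=\chi$. Consecutive values at $r$ increase by at least $1$. By \eqref{eq:trichotomy}, $\psi_{j+1}>\psi_j+2$ and $\psi_0>\id-1$ on $[r,\infty)$. Hence $g(r')\ge2k-1$, which proves the claim.

\medskip\noindent{\bf Claim 2.} {\em We have $g(r)=o(r)$ as $r\to\infty$.}

\medskip
Given $\epsilon>0$, Lemmas~\ref{lem:abundance} and~\ref{lem:distortion} give an admissible $\psi$ that satisfies \eqref{eq:distortion} and exceeds $\chi+2$ at one point. Then $\chi(r)<\psi(r)\le(1+\epsilon)r+O(1)$ for large $r$.

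\medskip\noindent{\bf Claim 3.} {\em For every $r_0$ in the domain, $\liminf_{r\to\infty}g(r)\le4g(r_0)+6$.}

\medskip
For $j\ge1$ choose a $\delta$-matching $\psi_j$ on $[r_0,\infty)$ with $t_j:=\psi_j(r_0)\in[j(R+1),j(R+1)+R]$. The conjugate $\chi_j:=\psi_j\chi\psi_j^{-1}$ is admissible on $[t_j,\infty)$. By \eqref{eq:quasi},
\begin{equation}\label{eq:conjugate}
g(r)/2-1\le\chi_j(t)-t\le2g(r)+1\quad\text{when }t=\psi_j(r).
\end{equation}
Let $k$ be large and put $L:=(k+1)(R+1)$. For $j\le k$ we have $\psi_j^{-1}(L)\le r_0+2L+1$. By Claim~2 and \eqref{eq:conjugate}, the $k$ numbers $\chi_j(L)$ lie in an interval of length $o(k)$. The pigeonhole principle and \eqref{eq:trichotomy} give indices $i<j\le k$ with $\chi_i\sim\chi_j$ and $j-i\to\infty$ as $k\to\infty$. Then $r:=\psi_i^{-1}(t_j)$ tends to infinity by \eqref{eq:quasi}, and
\begin{equation*}
g(r)/2-1\le\chi_i(t_j)-t_j\le\chi_j(t_j)-t_j+1\le2g(r_0)+2.
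\end{equation*}
This proves Claim~3. Claims~1 and~3 together give the proposition.
\end{proof}

\begin{corollary}[\bf rounding]\label{cor:rounding}
Let $\phi,\psi\in\Gamma(\delta_*/6)$, and let $\norm{\cdot}_\infty$ be the supremum norm on $[0,\infty)$.
\begin{itemize}
\item[\bf (i)] $\norm{\phi-\psi}_\infty\le C(1+|\phi(0)-\psi(0)|)$, and $\inf(\phi-\id)\ge\phi(0)/C-C$.
\item[\bf (ii)] For $0<\delta\le\delta_*/6$, some element of $\Gamma(\delta)$ lies within uniform distance $C(1+R_\delta)$ of $\phi$.
\item[\bf (iii)] For every $\epsilon>0$ there is $C_\epsilon$, independent of $\phi$, with $|\phi(h)-\phi(0)-h|\le\epsilon h+C_\epsilon$ for all $h\ge0$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), apply Proposition~\ref{prop:gaps} to $\phi\psi^{-1}$ and to $\phi$. In the second case note that $\phi\sim\id$ or $\phi>\id+2$, because $\phi(0)\ge0$. Assertion (ii) follows from (i) and Lemma~\ref{lem:abundance}, and (iii) follows from (ii) and Lemma~\ref{lem:distortion}.
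\end{proof}

\section{Construction of the Clock}\label{sec:clock}

Put $\delta_0:=\delta_*/18$ and $\Gamma:=\Gamma(\delta_0)$. By Corollary~\ref{cor:rounding}{\bf(ii)}, a product of at most three elements of $\Gamma$ lies within uniform distance $C$ of an element of $\Gamma$. We first assign a length to each matching.

\begin{proposition}[\bf an almost additive length]\label{prop:length}
There is a map $T:\Gamma\to\R$ such that, for all $\phi,\psi,\chi\in\Gamma$ and $c\ge0$,
\begin{gather}
\inf(\phi-\id)-C\le T(\phi)\le\sup(\phi-\id)+C,\label{eq:T0}\\
\chi\le\phi\psi+c\quad\Longrightarrow\quad T(\chi)\le T(\phi)+T(\psi)+C(1+c),\label{eq:T1}\\
\chi\ge\phi\psi-c\quad\Longrightarrow\quad T(\chi)\ge T(\phi)+T(\psi)-C(1+c).\label{eq:T2}
\end{gather}
\end{proposition}
\begin{proof}
For each $\phi\in\Gamma$ fix $\phi^*\in\Gamma$ with $\|\phi^*-\phi^2\|_\infty\le C$, and define $\phi_0:=\phi$, $\phi_{k+1}:=\phi_k^*$. By induction,
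\begin{equation*}
2^k\bigl(\inf(\phi-\id)-C\bigr)\le\phi_k-\id\le2^k\bigl(\sup(\phi-\id)+C\bigr),
\end{equation*}
and both bounds are finite by Corollary~\ref{cor:rounding}{\bf(i)}. Let $T(\phi)$ be the limit of $2^{-k}\phi_k(0)$ along a fixed free ultrafilter on $\N$. Then \eqref{eq:T0} holds.

To keep the errors additive, we measure them in an almost invariant way. For maps $\alpha,\beta$ of $[0,\infty)$ into itself, put
\begin{equation*}
D(\alpha,\beta):=\sup_{\vartheta\in\Gamma}\ \sup_{r\ge0}\ \max\{\vartheta\alpha(r)-\vartheta\beta(r),0\}.
\end{equation*}
This function satisfies the triangle inequality, and composing both arguments on the right with the same map does not increase it. We have $\alpha\le\beta+D(\alpha,\beta)$, while $\alpha\le\beta+c$ implies $D(\alpha,\beta)\le2c+1$ by \eqref{eq:quasi}. If $\alpha\in\Gamma(2\delta_0)$, each $\vartheta\alpha$ lies within distance $C$ of $\Gamma$. Thus composing both arguments on the left with $\alpha$ increases $D$ by at most a constant. Consequently,
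\begin{equation}\label{eq:doubling}
D(\alpha^2,\beta^2)\le D(\alpha\alpha,\alpha\beta)+D(\alpha\beta,\beta\beta)\le2D(\alpha,\beta)+C\quad\text{for }\alpha\in\Gamma(2\delta_0).
\end{equation}

Suppose that $\chi\le\phi\psi+c$. Let $\pi_k$ be the larger of $\phi_k\psi_k$ and $\psi_k\phi_k$ for $\preceq$. If, say, $\pi_k=\phi_k\psi_k$, then $\psi_k\phi_k<\phi_k\psi_k+1$, and \eqref{eq:quasi} gives
\begin{equation*}
\pi_k^2=\phi_k(\psi_k\phi_k)\psi_k\le\phi_k^2\psi_k^2+3\le\phi_{k+1}\psi_{k+1}+C\le\pi_{k+1}+C+1.
\end{equation*}
The other case is symmetric. Together with \eqref{eq:doubling}, this yields $D(\chi_{k+1},\pi_{k+1})\le2D(\chi_k,\pi_k)+C$. Since $D(\chi_0,\pi_0)\le2c+3$, we obtain
\begin{equation*}
\chi_k(0)\le\pi_k(0)+C2^k(1+c).
\end{equation*}
Both $\phi_k(0)$ and $\psi_k(0)$ are $O(2^k)$. Corollary~\ref{cor:rounding}{\bf(iii)} therefore gives $\pi_k(0)=\phi_k(0)+\psi_k(0)+o(2^k)$, whichever product $\pi_k$ is. Dividing by $2^k$ proves \eqref{eq:T1}.

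For \eqref{eq:T2}, let $\pi_k$ be the smaller of the two products. The same computation gives $\pi_{k+1}\le\pi_k^2+C$, and hence $D(\pi_k,\chi_k)\le C2^k(1+c)$. We conclude as before.
\end{proof}

Taking $\psi=\id$ in Proposition~\ref{prop:length} and using Corollary~\ref{cor:rounding}{\bf(i)}, we see that
\begin{equation}\label{eq:T3}
|T(\chi)-T(\phi)|\le C(1+|\chi(0)-\phi(0)|),\qquad T(\phi)\ge\phi(0)/C-C.
\end{equation}
Next we replace this approximate length by an exactly additive one.

\begin{proposition}[\bf a winding number]\label{prop:winding}
There are $\delta_1\in(0,\delta_0/2]$ and a map $n:\Gamma(2\delta_1)\to\Z$ such that:
\begin{itemize}
\item[\bf (i)] $n(\phi\psi)=n(\phi)+n(\psi)$ for all $\phi,\psi\in\Gamma(\delta_1)$;
\item[\bf (ii)] $n(\phi)=n(\psi)$ whenever $\phi\sim\psi$;
\item[\bf (iii)] $n(\phi)\to\infty$ as $\phi(0)\to\infty$, and $n(\phi)$ is bounded when $\phi(0)$ is bounded.
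\end{itemize}
\end{proposition}
\begin{proof}
For $j\ge0$ put $\Gamma_j:=\Gamma(2^{-j}\delta_0)$ and $T_j(\phi):=2^{-j}T(\phi^{2^j})$ for $\phi\in\Gamma_j$.

\medskip\noindent{\bf Claim 1.} {\em The following estimates hold:}
\begin{align}
|T_j(\phi\psi)-T_j(\phi)-T_j(\psi)|&\le C2^{-j}&&\text{for }\phi,\psi\in\Gamma_{j+1},\label{eq:a}\\
|T_j(\phi)-T_j(\psi)|&\le C2^{-j}&&\text{for }\phi\sim\psi\text{ in }\Gamma_j,\label{eq:b}\\
|T_l(\phi)-T_j(\phi)|&\le C2^{-j}&&\text{for }l\ge j,\ \phi\in\Gamma_l.\label{eq:c}
\end{align}

Let $m:=2^j$ and $\phi,\psi\in\Gamma_{j+1}$. All words of length at most $2m$ in $\phi$ and $\psi$ belong to $\Gamma$. Interchanging adjacent letters and using \eqref{eq:invariance}, we find that $(\phi\psi)^m$ lies between $\phi^m\psi^m$ and $\psi^m\phi^m$ for $\preceq$. No error accumulates here, because $\preceq$ is transitive. Now \eqref{eq:T1} and \eqref{eq:T2} with $c=1$ give \eqref{eq:a}. Similarly, $\phi\sim\psi$ in $\Gamma_j$ implies $\phi^m\sim\psi^m$, which gives \eqref{eq:b}. Finally, $|T(\phi^{2m})-2T(\phi^m)|\le C$ for $\phi\in\Gamma_{j+1}$, and summation gives \eqref{eq:c}.

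\medskip
For a constant $c_0>0$, consider the symmetric sets
\begin{equation*}
V_j:=\{\pm T_j(\phi)+u:\ \phi\in\Gamma_j,\ |u|\le c_02^{-j}\}\subset\R.
\end{equation*}

\noindent{\bf Claim 2.} {\em For large $c_0$, the sets $V_{2j}$ form a neighborhood base at $0$ for a group topology on $\R$. This topology is coarser than the usual one, totally bounded, and not indiscrete.}

\medskip
For large $c_0$, each $V_j$ contains an interval around $0$, since $T_j(\id)=O(2^{-j})$. Let $\phi,\psi\in\Gamma_{j+2}$, with $\phi(0)\ge\psi(0)$. Both $\phi\psi$ and $\psi^{-1}\phi$ belong to $\Gamma_{j+1}$. By \eqref{eq:a} and \eqref{eq:c}, the numbers $T_{j+2}(\phi)\pm T_{j+2}(\psi)$ lie within $C2^{-j}$ of $T_j(\phi\psi)$ and $T_j(\psi^{-1}\phi)$, respectively. Hence $V_{j+2}+V_{j+2}\subset V_j$ if $c_0\ge2C$. This gives a group topology, not necessarily Hausdorff, coarser than the usual one.

By Lemma~\ref{lem:abundance}, $\Gamma_j$ contains a sequence whose values at $0$ tend to infinity with bounded steps. By \eqref{eq:T3} and \eqref{eq:c}, the same is true of its values under $T_j$. So for each $j$ there is $L$ with $V_{j+2}+[-L,L]=\R$. Finitely many translates of $V_{j+2}$ cover $[-L,L]$, and therefore finitely many translates of $V_j$ cover $\R$.

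Let $\phi\in\Gamma_j$. If $\phi\sim\id$, then $|T_j(\phi)|\le C2^{-j}$. Otherwise $\phi>\id+2$, so $\phi^{2^j}>\id+2^{j+1}$, and \eqref{eq:T0} gives $T_j(\phi)\ge2-C2^{-j}$. Thus $1\notin V_j$ for large $j$, which completes the proof of Claim~2.

\medskip
The Hausdorff completion of this group is a nontrivial compact abelian group, so it has a nontrivial continuous character. Pulled back to $\R$, the character is nontrivial and continuous for the usual topology. After complex conjugation if necessary, it equals $e^{2\pi i\lambda t}$ with $\lambda>0$. By continuity in the new topology, we can fix an even $j$ so large that
\begin{equation*}
\lambda V_j\subset\Z+(-\tfrac1{10},\tfrac1{10})\quad\text{and}\quad\lambda C2^{-j}<\tfrac1{10},
\end{equation*}
with $C$ as in Claim~1. Put $\delta_1:=2^{-j-1}\delta_0$, and let $n(\phi)$ be the integer nearest to $\lambda T_j(\phi)$. Then (i) follows from \eqref{eq:a}, (ii) from \eqref{eq:b}, and (iii) from \eqref{eq:T3} and \eqref{eq:c}.
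\end{proof}

\begin{proposition}[\bf a circle-valued clock]\label{prop:circle}
There are continuous maps $a:\Omega\to(0,\infty)$ and $\zeta:\Omega\to\mathbb S^1$ such that
\begin{equation}\label{eq:eigen}
\zeta(S^a_tz)=e^{2\pi it}\zeta(z)\quad\text{for all }z\in\Omega,\ t\ge0.
\end{equation}
\end{proposition}
\begin{proof}
Put $\rho:=\rho(\delta_1/4)$ and $W:=\{u\ge0:d(y(u),y_0)<\rho\}$. For $u\in W$ choose $\phi_u\in\Gamma(\delta_1/4)$ with $\phi_u(0)=u$, and put $N(u):=n(\phi_u)$. By \eqref{eq:trichotomy}, $N$ is locally constant on $W$. For $u\le v$ in $W$, we have $\phi_u^{-1}\phi_v\in\Gamma(\delta_1/2)$ and
\begin{equation}\label{eq:N}
N(v)-N(u)=n(\phi_u^{-1}\phi_v).
\end{equation}
By \eqref{eq:quasi} and Proposition~\ref{prop:winding}{\bf(iii)}, this difference is bounded when $v-u$ is bounded, and it tends to infinity with $v-u$, uniformly in $u$.

Let $b:M\to[0,1]$ be continuous, positive at $y_0$, and zero outside the ball of radius $\rho/2$ around $y_0$. By minimality there is $L$ with $\int_0^Lb(S_hz)\,\ud h>0$ for all $z\in M$. Define
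\begin{equation*}
p_t(h):=\frac{b(y(t+h))}{\int_0^Lb(y(t+r))\,\ud r},\qquad\theta(t):=\int_0^Lp_t(h)N(t+h)\,\ud h,
\end{equation*}
where the integrand is zero when $t+h\notin W$. The function $\theta$ is continuous. Since $\theta(t)$ is an average of $N$ over $W\cap[t,t+L]$, there is $R>0$ with
\begin{equation}\label{eq:growth}
\theta(t+R)-\theta(t)\ge2\quad\text{for all }t\ge0.
\end{equation}

\noindent{\bf Claim.} {\em The distance from $\theta(t')-\theta(t)$ to $\Z$ tends to zero uniformly as $d(y(t),y(t'))\to0$.}

\medskip
Let $I$ be the set of $h\in[0,L]$ where $p_t(h)+p_{t'}(h)>0$. If $d(y(t),y(t'))$ is small, then $t+h$ and $t'+h$ lie in $W$ for all $h\in I$. By Lemma~\ref{lem:distortion}, there is also a $(\delta_1/4)$-matching $\psi:[t,\infty)\to[t',\infty)$ with $|\psi(t+h)-t'-h|<1$ on $[0,L]$. For $h\in I$ we then have $\psi\phi_{t+h}\in\Gamma(\delta_1/2)$ and $\psi\phi_{t+h}\sim\phi_{t'+h}$. Let $h_1\le h_2$ in $I$ and $\chi:=\phi_{t+h_1}^{-1}\phi_{t+h_2}$. Since $\psi\phi_{t+h_2}=(\psi\phi_{t+h_1})\chi$, Proposition~\ref{prop:winding} and \eqref{eq:N} give
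\begin{equation*}
N(t'+h_2)-N(t'+h_1)=n(\chi)=N(t+h_2)-N(t+h_1).
\end{equation*}
So $N(t'+h)-N(t+h)$ is a constant integer $k$ on $I$, and
\begin{equation*}
\theta(t')-\theta(t)=k+\int_I\bigl(p_{t'}(h)-p_t(h)\bigr)N(t+h)\,\ud h.
\end{equation*}
The function $p_{t'}-p_t$ has integral zero and tends uniformly to zero, while the oscillation of $N(t+\cdot)$ on $I$ is uniformly bounded. This proves the claim.

\medskip
The orbit of $y_0$ is dense in $M$, so there is a continuous $\zeta_0:M\to\mathbb S^1$ with $\zeta_0(y(t))=e^{2\pi i\theta(t)}$. Extend $\zeta_0$ continuously, with values in $\mathbb S^1$, to a neighborhood of $M$. By \eqref{eq:growth} and continuity, $\zeta_0$ makes at least one positive turn along every orbit segment of duration $R$ that starts close enough to $M$. The compact sets $S_t\Omega$ decrease to $M$. Hence, for large $t_0$, the map $\zeta_1:=\zeta_0\circ S_{t_0}$ is defined on $\Omega$ and has this property along all orbits.

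Write $\zeta_1(S_tz)=\zeta_1(z)e^{2\pi i\,c(z,t)}$, where $c$ is continuous and $c(z,0)=0$. Then $c(z,R)\ge1$ and $c(z,t+s)=c(z,t)+c(S_tz,s)$. Put
\begin{equation*}
a(z):=\frac{c(z,R)}R,\qquad\zeta(z):=\zeta_1(z)\exp\Bigl(\frac{2\pi i}R\int_0^Rc(z,s)\,\ud s\Bigr).
\end{equation*}
We have $\zeta(S_tz)=\zeta_1(z)\exp\bigl(\frac{2\pi i}R\int_t^{t+R}c(z,s)\,\ud s\bigr)$, and the derivative of $\frac1R\int_t^{t+R}c(z,s)\,\ud s$ is $a(S_tz)$. Thus $\zeta(S_tz)=e^{2\pi i\tau(z,t)}\zeta(z)$, which is \eqref{eq:eigen}.
\end{proof}

We now drop Assumption~\ref{ass:standing} and state the main theorem.

\begin{theorem}[\bf Markov's theorem for Zhukovsky stability]\label{thm:main}
Let $S$ be a semiflow on a compact metric space $\Omega$ in which the forward orbit of $x_0$ is dense. Then $S$ is Zhukovsky stable if and only if $S^a$ is equicontinuous for some continuous $a:\Omega\to(0,\infty)$. In this case the following hold.
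\begin{itemize}
\item[\bf (i)] $M:=\omega(x_0)$ is a compact connected abelian group on which $S^a_tz=z+\gamma(t)$, for a dense one-parameter subgroup $\gamma$.
\item[\bf (ii)] There is $z_0\in M$ such that $d\bigl(S_tx_0,\ z_0+\gamma(\tau(x_0,t))\bigr)\to0$ as $t\to\infty$.
\item[\bf (iii)] If $\nu$ is the Haar probability measure of $M$, then for every continuous $\Phi:\Omega\to\R$,
\begin{equation*}
\lim_{t\to\infty}\frac1t\int_0^t\Phi(S_sx_0)\,\ud s=\int_M\frac\Phi a\,\ud\nu\Big/\int_M\frac1a\,\ud\nu.
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
Equicontinuity of $S^a$ implies Zhukovsky stability of $S^a$, and hence of $S$. Conversely, let $S$ be Zhukovsky stable. If it has a fixed point $p$, then $p$ is Lyapunov stable and lies in the closure of the orbit of $x_0$. So $S_tx_0\to p$, the sets $S_t\Omega$ shrink to $p$, and $S$ itself is equicontinuous.

Otherwise Assumption~\ref{ass:standing} holds after rescaling time. Take $a$ and $\zeta$ from Proposition~\ref{prop:circle}. Let $\epsilon\in(0,1/4)$. If $\delta\le\epsilon$ and $z,z'$ are close enough, there is a reparametrization $\sigma$ with $d(S^a_tz,S^a_{\sigma(t)}z')\le\delta$ for all $t$. By \eqref{eq:eigen},
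\begin{equation*}
e^{2\pi i(\sigma(t)-t)}=\frac{\zeta(S^a_{\sigma(t)}z')}{\zeta(S^a_tz)}\cdot\frac{\zeta(z)}{\zeta(z')}.
\end{equation*}
For small $\delta$, uniform continuity of $\zeta$ shows that $\sigma(t)-t$ is always within $\epsilon$ of an integer. Since $\sigma(0)=0$, we get $|\sigma(t)-t|\le\epsilon$ for all $t$. Therefore
\begin{equation*}
\sup_{t\ge0}d(S^a_tz,S^a_tz')\le\epsilon+\sup\{d(S^a_hw,w):w\in\Omega,\ 0\le h\le\epsilon\},
\end{equation*}
and the right-hand side tends to zero with $\epsilon$. Thus $S^a$ is equicontinuous.

Assertions (i) and (ii) follow from Lemma~\ref{lem:equicontinuous}. For (iii), change variables from $t$ to $\tau(x_0,t)$ in the integrals of $\Phi$ and of $1$, and use (ii) and the equidistribution of $\gamma$ in $M$.
\end{proof}

The next consequence is an analogue of the Auslander--Yorke dichotomy \cite{AY80} in which both alternatives are invariant under time changes.

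\begin{corollary}[\bf dichotomy for minimal semiflows]\label{cor:dichotomy}
For a minimal semiflow on a compact metric space $\Omega$, exactly one of the following holds.
\begin{itemize}
\item[\bf (i)] It is a time change of a translation flow on a compact connected abelian group.
\item[\bf (ii)] There is $\delta>0$ such that every point $z$ is a limit of points that are not $\delta$-matched with $z$.
\end{itemize}
In case {\rm(i)}, if $\Omega$ is a topological manifold, then it is a torus.
\end{corollary}
\begin{proof}
The alternatives exclude each other. Suppose that (ii) fails, and let $\delta>0$. Then there is an open ball all of whose points are $\delta$-matched with its center, and hence $2\delta$-matched with each other. By minimality and compactness, every orbit enters the concentric ball of half the radius within a bounded time. Two sufficiently close points stay $\delta$-close until that time, and then both lie in the ball. Thus the semiflow is Zhukovsky stable, and Theorem~\ref{thm:main} gives (i). A compact connected abelian group that is a manifold is a torus.
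\end{proof}

\section{Pseudomonotone Systems in Hilbert Space}\label{sec:pseudomonotone}

\begin{assumption}[\bf pseudomonotone generator]\label{ass:operator}\rm
The operator $B:H\rightrightarrows H$ is maximal monotone, $F:\overline{D(B)}\to H$ is continuous, and $\cA:=B+F$ is pseudomonotone.
\end{assumption}

\begin{problem}\label{prob:inclusion}\rm
Find a continuous $x:[0,\infty)\to\overline{D(B)}$ that is, on every bounded interval, a weak solution of
\begin{equation*}
\dot x(t)+Bx(t)\ni-F(x(t)).
\end{equation*}
\end{problem}

The case $F=0$ is the setting of Dafermos and Slemrod. The assumption also holds when $B=N_K$ is the normal cone of a nonempty closed convex set and $F$ is continuous and pseudomonotone on $K$. An \emph{equilibrium} is a point $p$ with $0\in\cA p$.

The following lemma is a nonsmooth form of the reparametrization argument underlying \cite{Borg,Leonov}. Its role here is only to verify the hypothesis of Theorem~\ref{thm:main}.

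\begin{lemma}[\bf comparison of solutions]\label{lem:comparison}
Under Assumption~\ref{ass:operator}, any two solutions $x_1,x_2$ of Problem~\ref{prob:inclusion} admit a monotone path along which $\norm{x_1(s)-x_2(t)}\le\norm{x_1(0)-x_2(0)}$. The distance from a solution to an equilibrium is nonincreasing.
\end{lemma}
\begin{proof}
Fix $L,\epsilon>0$. By Lemma~\ref{lem:brezis} and continuity of $F$, there are Lipschitz curves $v_i$ on $[0,L]$ with
\begin{equation*}
\norm{v_i-x_i}_\infty\le\epsilon,\qquad\dot v_i+\cA v_i\ni e_i\ \text{ a.e.},\qquad\norm{e_i}_{L^1}\le\epsilon\qquad(i=1,2).
\end{equation*}
If $p$ is an equilibrium, pseudomonotonicity gives $\inner{\xi}{v-p}\ge0$ for all $\xi\in\cA v$. So $\frac{\ud}{\ud t}\norm{v_i-p}\le\norm{e_i}$ a.e., and the second assertion follows as $\epsilon\to0$.

Choose a relatively open set $O_i\subset[0,L]$ with $\int_{O_i}\norm{\dot v_i}\le\epsilon$, outside which $v_i$ is differentiable, the inclusion holds, and every point is a Lebesgue point of $\norm{e_i}$. Put
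\begin{equation*}
\beta_i(s):=\int_0^s\bigl(\norm{e_i}+\mathb{1}_{O_i}\norm{\dot v_i}+\epsilon\bigr)\,\ud r,\qquad\Delta(s,t):=\norm{v_1(s)-v_2(t)}-\beta_1(s)-\beta_2(t),
\end{equation*}
and let $E:=\{\Delta\le\Delta(0,0)+\epsilon\}$. We claim that from each $(s,t)\in E$ with $s+t<L$, one of the coordinates can be increased slightly without leaving $E$.

If $v_1(s)=v_2(t)$, then $\Delta(s,t)\le0$ and this is clear. If $s\in O_1$, then $\Delta(\cdot,t)$ is nonincreasing near $s$; the case $t\in O_2$ is similar. Otherwise put $\xi_1:=e_1(s)-\dot v_1(s)$ and $\xi_2:=e_2(t)-\dot v_2(t)$. By pseudomonotonicity,
\begin{equation*}
\inner{\xi_1}{v_1(s)-v_2(t)}\ge0\quad\text{or}\quad\inner{\xi_2}{v_2(t)-v_1(s)}\ge0.
\end{equation*}
The corresponding upper right partial derivative of $\Delta$ is at most $-\epsilon$. This proves the claim.

By the Arzel\`a--Ascoli theorem, there is a longest initial piece of a monotone path that lies in $E$ and has parameter $r\le L$. By the claim, it is defined on all of $[0,L]$. Along it, $\norm{x_1(s)-x_2(t)}$ exceeds $\norm{x_1(0)-x_2(0)}$ by at most $(9+L)\epsilon$. Let $\epsilon\to0$ and then $L\to\infty$, using Arzel\`a--Ascoli again.
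\end{proof}

\begin{lemma}[\bf the semiflow on the orbit closure]\label{lem:semiflow}
Under Assumption~\ref{ass:operator}, let $x$ solve Problem~\ref{prob:inclusion}. Suppose that $\Omega:=\overline{x([0,\infty))}$ is compact and contains no equilibrium. Then each point of $\Omega$ is the initial value of a unique solution with values in $\Omega$. These solutions form a Zhukovsky stable semiflow.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of solutions with values in $\Omega$, and let $\Sigma$ be the contraction semigroup generated by $-B$. For $v\in\mathcal S$, \eqref{eq:brezis1} gives $\norm{v(t+h)-\Sigma_hv(t)}\le h\max_\Omega\norm F$. Since $\Sigma_h\to\id$ uniformly on $\Omega$, the family $\mathcal S$ is uniformly equicontinuous. It is closed under locally uniform limits by \eqref{eq:brezis1}, and hence compact. Taking limits of translates of $x$ shows that every point of $\Omega$ is the initial value of an element of $\mathcal S$.

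Let $z\in\Omega$. Since $-F(z)\notin Bz$, maximality gives $z'$ and $w\in Bz'$ with $\inner{-F(z)-w}{z-z'}<0$. By \eqref{eq:brezis2}, the squared distance to $z'$ decreases at a positive rate along any solution while it is near $z$. A finite cover of $\Omega$ and equicontinuity now give $\kappa,h_0>0$ such that
\begin{equation}\label{eq:speed}
\norm{v(t+h)-v(t)}\ge\kappa h\quad\text{for all }v\in\mathcal S,\ t\ge0,\ 0\le h\le h_0.
\end{equation}

Suppose that $v_1,v_2\in\mathcal S$ have the same initial value. By Lemma~\ref{lem:comparison}, $v_1(s)=v_2(t)$ along a monotone path. By \eqref{eq:speed}, both components are strictly increasing and unbounded. So $v_1=v_2\circ\sigma$ for a reparametrization $\sigma$. For fixed $t$ and $h\downarrow0$, \eqref{eq:speed}, \eqref{eq:brezis1} and continuity of $F$ give
\begin{equation*}
\kappa|\sigma(t+h)-\sigma(t)-h|\le\norm{v_1(t+h)-v_2(\sigma(t)+h)}=o(h).
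\end{equation*}
Thus $\sigma$ has right derivative $1$ everywhere, and $v_1=v_2$. Uniqueness and compactness of $\mathcal S$ give a continuous semiflow. It has no fixed point by \eqref{eq:speed}, and it is Zhukovsky stable by Lemmas~\ref{lem:comparison} and~\ref{lem:criterion}.
\end{proof}

\begin{theorem}[\bf almost periodicity of pseudomonotone dynamics]\label{thm:hilbert}
Under Assumption~\ref{ass:operator}, let $x$ be a solution of Problem~\ref{prob:inclusion} whose range has compact closure $\Omega$. Then there are a continuous $a:\Omega\to(0,\infty)$ and a Bohr almost periodic function $p:\R\to\Omega$ such that
\begin{equation}\label{eq:asymptotic}
\lim_{t\to\infty}\norm{x(t)-p(\tau(t))}=0,\qquad\text{where }\ \tau(t):=\int_0^ta(x(s))\,\ud s.
\end{equation}
The limit set of $x$ is homeomorphic to a compact connected abelian group, and the time average of $\Phi(x(t))$ converges for every continuous $\Phi:\Omega\to\R$.
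\end{theorem}
\begin{proof}
If $\Omega$ contains an equilibrium, $x$ converges to it by Lemma~\ref{lem:comparison}, and we take $a=1$ and $p$ constant. Otherwise apply Lemma~\ref{lem:semiflow} and Theorem~\ref{thm:main}, with $p(t):=z_0+\gamma(t)$. A continuous function on a compact group, restricted to a coset of a one-parameter subgroup, is almost periodic.
\end{proof}

This description is sharp. In the next theorem, conjugacies preserve time.

\begin{theorem}[\bf classification of limit dynamics]\label{thm:classification}
For a minimal semiflow $S$ on a compact metric space $M$, the following are equivalent.
\begin{itemize}
\item[\bf (i)] $S$ is topologically conjugate to the dynamics on the limit set of a relatively compact solution of Problem~\ref{prob:inclusion}, for some $H,B,F$ satisfying Assumption~\ref{ass:operator}.
\item[\bf (ii)] $S$ is Zhukovsky stable.
\item[\bf (iii)] Assertion {\rm(i)} holds with $H=\ell^2$, $B=0$ and $F(w)=\alpha(w)Jw$, where $J$ is a bounded skew-adjoint operator and $\alpha$ is a continuous function bounded between two positive constants.
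\end{itemize}
\end{theorem}
\begin{proof}
The limit set in (i) is either an equilibrium or an invariant subset of the semiflow of Lemma~\ref{lem:semiflow}. So (i) implies (ii). The operator in (iii) is pseudomonotone because $\inner{Jw}{w'-w}=\inner{Jw'}{w'-w}$. So (iii) implies (i).

Assume (ii), and take $a$ and $\gamma$ from Theorem~\ref{thm:main}. Each character $\chi$ of $M$ satisfies $\chi(\gamma(t))=e^{i\lambda t}$ for some $\lambda\in\R$. This identifies the dual group with a countable subgroup of $\R$. Such a subgroup is cyclic or dense, so it is generated by a bounded sequence $(\lambda_k)$, with repetitions allowed. Let $\chi_k$ be the corresponding characters. On the complex space $\ell^2$, regarded as a real Hilbert space, put
\begin{equation*}
\iota(z):=\bigl(2^{-k}\chi_k(z)\bigr)_k,\qquad Jw:=(-i\lambda_kw_k)_k.
\end{equation*}
The map $\iota$ is an embedding because the $\chi_k$ separate points. By Tietze's theorem, $a\circ\iota^{-1}$ extends to a continuous $\alpha:\ell^2\to[\min a,\max a]$. The curve $w(t):=\iota(S_tz)=e^{-\tau(z,t)J}\iota(z)$ solves $\dot w=-\alpha(w)Jw$ and has limit set $\iota(M)$. This proves (iii).
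\end{proof}

\begin{remark}[\bf the change of time is necessary]\rm
Fayad \cite{Fayad} constructed mixing time changes of minimal linear flows on the three-dimensional torus. By Theorem~\ref{thm:classification}, they occur as limit dynamics of Problem~\ref{prob:inclusion}. Their trajectories are not asymptotically almost periodic in the original time, so one cannot take $a=1$ in \eqref{eq:asymptotic}. Solenoids and infinite-dimensional tori occur as well.
\end{remark}

We now return to the coupled system of \cite{ZCP26}, with time-independent data.

\begin{problem}\label{prob:coupled}\rm
Find continuous $x,u:[0,\infty)\to H$ such that, for $t\ge0$,
\begin{equation*}
x(t)=e^{At}x_0+\int_0^te^{A(t-s)}f(x(s),u(s))\,\ud s,\qquad u(t)\in h(x(t),u(t))-N_K(Pu(t)).
\end{equation*}
\end{problem}

\begin{assumption}[\bf pseudomonotone coupling]\label{ass:coupled}\rm\ 
\begin{itemize}
\item[\bf (i)] $A$ generates a $C_0$-semigroup, $P$ is bounded, self-adjoint and coercive, $K$ is nonempty, closed and convex, and $f,h:H\times H\to H$ are continuous.
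\item[\bf (ii)] The frozen operators $F_x(y):=P^{-1}y-h(x,P^{-1}y)$ are strongly pseudomonotone on $K$, with a modulus $m$ independent of $x$.
\item[\bf (iii)] The coupled operator $(x,y)\mapsto\bigl(-Ax-f(x,P^{-1}y),\,F_x(y)\bigr)$ is pseudomonotone on $D(A)\times K$.
\end{itemize}
\end{assumption}

Condition (iii) is not assumed in \cite{ZCP26}. Some restriction of this kind is unavoidable, since (i) and (ii) allow every equation $\dot x=f(x)$ with continuous $f$. We require neither Lipschitz continuity nor decay of the semigroup.

\begin{corollary}[\bf long-time behavior of the coupled system]\label{cor:coupled}
Under Assumption~\ref{ass:coupled}, let $(x,u)$ solve Problem~\ref{prob:coupled}, with $x$ of relatively compact range. Then the conclusions of Theorem~\ref{thm:hilbert} hold for $x$. With the same clock $\tau$, we also have $\norm{u(t)-q(\tau(t))}\to0$ for an almost periodic $q:\R\to H$.
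\end{corollary}
\begin{proof}
By Lemma~\ref{lem:vi}, the variational inequality for $F_x$ on $K$ has a unique solution $Y(x)$, and
\begin{equation*}
m\norm{Y(x')-Y(x)}\le\norm{F_{x'}(Y(x))-F_x(Y(x))}.
\end{equation*}
So $Y$ is continuous, and the algebraic relation reads $u=P^{-1}Y(x)$. This is the reduction of \cite{ZCP26}. Put $\tilde f(x):=f(x,P^{-1}Y(x))$ and $\cA:=-A-\tilde f$.

Suppose that $\inner{\cA x}{x'-x}\ge0$, and write $y:=Y(x)$, $y':=Y(x')$. Since $\inner{F_x(y)}{y'-y}\ge0$, condition (iii) gives
\begin{equation*}
\inner{\cA x'}{x'-x}\ge\inner{F_{x'}(y')}{y-y'}\ge0.
\end{equation*}
Thus $\cA$ is pseudomonotone.

Choose $r,c>0$ with $\|\tilde f\|\le c$ on the closed ball of radius $r$ around $0$. For a unit vector $v\in D(A)$, one sign satisfies $\inner{\cA0}{\pm rv}\ge0$. Then $\inner{\cA(\pm rv)}{\pm rv}\ge0$, and so $\inner{Av}v\le c/r$. Hence $B:=(c/r)\,\id-A$ is monotone. It is maximal because $\lambda-A$ is onto for large $\lambda$. Assumption~\ref{ass:operator} holds with $F:=-(c/r)\,\id-\tilde f$.

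On bounded intervals, a mild solution is a uniform limit of classical solutions with initial values in $D(A)$ and $C^1$ right-hand sides. So $x$ solves Problem~\ref{prob:inclusion}. Apply Theorem~\ref{thm:hilbert}, and put $q:=P^{-1}Y\circ p$.
\end{proof}

\section{The Borderline Case of Borg's Criterion}\label{sec:borg}

Let $X$ be a $C^1$ vector field on a smooth finite-dimensional Riemannian manifold, and consider the condition
\begin{equation}\label{eq:borg}
\inner{\nabla_vX}v\le0\quad\text{for every tangent vector }v\perp X.
\end{equation}
For $X=-F$ in Euclidean space, this is the first-order necessary condition for pseudomonotonicity of $F$. We require it only near one trajectory, and in an arbitrary metric. If the inequality is strict for $v\ne0$, a relatively compact trajectory that stays away from equilibria approaches a periodic orbit \cite{Borg,HO62,MS14}. The case of equality on a compact manifold is that of Carri\`ere \cite{Carriere}. Theorem~\ref{thm:main} covers the cases in between, and the metric excludes solenoids.

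\begin{theorem}[\bf limit sets under the non-strict condition]\label{thm:borg}
Let $\Omega$ be the compact closure of a forward trajectory of $X$. Suppose that $X\ne0$ on $\Omega$ and that \eqref{eq:borg} holds on a neighborhood of $\Omega$. Then the semiflow on $\Omega$ is Zhukovsky stable. The limit set is homeomorphic to a finite-dimensional torus, on which the flow is a time change of a minimal linear flow.
\end{theorem}
\begin{proof}
Let $d$ be the Riemannian distance.

\medskip\noindent{\bf Claim 1.} {\em The hypothesis of Lemma~\ref{lem:criterion} holds on $\Omega$.}

\medskip
Join two distinct close points $z,z'\in\Omega$ by the unit-speed minimizing geodesic $c:[0,\ell]\to$ the manifold, and put $u:=\inner{X(c)}{\dot c}$. Splitting $\dot c$ into its components along $X$ and orthogonal to $X$, we obtain $\dot u=\inner{\nabla_{\dot c}X}{\dot c}\le C|u|$ from \eqref{eq:borg}. So $u(0)<0$ implies $u(\ell)<0$. The partial derivatives of $d(S_sz,S_tz')$ at $(0,0)$ are $-u(0)$ and $u(\ell)$, and hence one of them is nonpositive. The path construction of Lemma~\ref{lem:comparison} now applies to $\Delta(s,t):=d(S_sz,S_tz')-\epsilon(s+t)$. The distances remain small along the path when $\epsilon(1+L)$ is small. This proves the claim.

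\medskip
By Theorem~\ref{thm:main}, the limit set $M$ is a compact connected abelian group with time-changed flow $z+\gamma(t)$. It is nontrivial. After rescaling the clock, some character $\chi$ satisfies $\chi(\gamma(t))=e^{2\pi it}$.

Suppose that $M$ is not a finite-dimensional torus. Then its countable torsion-free dual group is not finitely generated. Taking annihilators of a strictly increasing exhausting sequence of finitely generated subgroups, we obtain closed subgroups
\begin{equation*}
\ker\chi\supset G_1\supsetneq G_2\supsetneq\cdots,\qquad\bigcap_kG_k=\{0\}.
\end{equation*}
Choose $g_k\in G_k\setminus G_{k+1}$, and put
\begin{equation*}
Q_k:=g_k+G_{k+1}+\gamma([-\tfrac14,\tfrac14]),\qquad d_k(z):=\min_{w\in Q_k}d(z,z+w).
\end{equation*}
Applying $\chi$ shows that $0\notin Q_k$. So $d_k$ is continuous and positive, and $d_k\to0$ uniformly because $g_k\to0$.

\medskip\noindent{\bf Claim 2.} {\em For large $k$, the function $d_k$ is constant.}

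\medskip
For large $k$, the inequality $d(z,z+w)\le\max d_k$ forces $\chi(w)\in\exp\bigl(2\pi i(-\frac18,\frac18)\bigr)$. Thus a minimizer $w=g_k+g+\gamma(t_0)$ for $d_k(z)$ has $|t_0|<1/8$. Along the path of Claim~1, expressed in the new time,
\begin{equation*}
d\bigl(z+\gamma(s),\,z+w+\gamma(t)\bigr)\le d_k(z).
\end{equation*}
By continuity, $|t_0+t-s|<1/8$ along the whole path, so $w+\gamma(t-s)\in Q_k$. The component $s$ takes all nonnegative values. Hence $d_k(z+\gamma(s))\le d_k(z)$ for all $s\ge0$, and minimality proves the claim.

\medskip
Let $w_k\in Q_k$ be a minimizer for $d_k(0)$. Then $w_k\ne0$ and $w_k\to0$. For large $k$ and $l>k$ we have $w_k-w_l\in Q_k$, so
\begin{equation*}
d(w_l,w_k)\ge d_k(w_l)=d(0,w_k).
\end{equation*}
Let $v_k$ be the unit tangent vector at $0$ of the minimizing geodesic to $w_k$. Along a subsequence, $v_l$ converges to a unit vector $v$. Letting $l\to\infty$ with $k$ fixed, the first variation formula gives $\inner{v_k}v\le0$. Letting $k\to\infty$ along the subsequence gives $1\le0$, a contradiction.
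\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the compact closure of a forward orbit, Zhukovsky stability is equicontinuity measured with a different clock. As a consequence, the theorem of Dafermos and Slemrod on almost periodic limit behavior extends, after a change of time, to the pseudomonotone generators of Assumption~\ref{ass:operator}. Weights of skew-adjoint operators already produce all limit dynamics of their relatively compact trajectories.

Our classification is topological: we do not claim that the conjugacy in Theorem~\ref{thm:classification} can be chosen isometric. The applications require autonomous data and relatively compact trajectories. Moving constraint sets, and weak limit sets of trajectories that are merely bounded, are not covered.

\end{document}
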